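# Proper Omniprediction for Single-Index Models Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnipredictor is a predictor that, after post-processing, competes with the best linear model under every loss in a family. For the losses associated with monotone Lipschitz links, Hu, Tian and Yang gave an efficient construction that combines $O(\varepsilon^{-2})$ single-index models, and asked whether one model is enough. Recent work shows that such a proper omnipredictor exists, but does not provide a polynomial-time algorithm. In this paper, we prove that finding one is PPAD-complete. When learning from samples, hardness persists even if the link and the post-processing are arbitrary: the difficulty lies in finding the weight vector. Our proof encodes the payoffs of a game in the residuals of a calibrated single-index model. We also give a proper learner that runs in time $d\,(1/\varepsilon)^{O(1/\varepsilon)}$ in dimension $d$. The problem is therefore tractable at every fixed accuracy, but has no fully polynomial algorithm unless PPAD is tractable.

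## 1 Introduction

Fitting a generalized linear model requires choosing a link function. Each monotone link comes with a convex **matching loss**, so the weights are easy to compute once the link is fixed. When the model is misspecified, however, different links lead to different weights. Can we train once and choose the link afterwards? **Omnipredictors** [9] make this possible. They are single predictors whose output can be decoded, for each loss in a family, into an action nearly as good as that of the best linear model.

Efficient omnipredictors for matching losses are more complex than the models they compete with. The first one was built by boosting [8]. Hu, Tian and Yang [12] simplified it to a list of $O(\varepsilon^{-2})$ **single-index models** $x\mapsto\rho(\langle w,x\rangle)$, obtained from the Isotron algorithm [13, 14]. They put forward the goal of **proper omniprediction**, in which the list has length one. Bateni et al. [4] recently settled the existence question positively, while explicitly making no claim of polynomial running time.

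In this paper, we determine the **computational complexity** of proper omniprediction. Every loss in the family is convex and a solution always exists. Nevertheless, finding one is exactly as hard as finding a Nash equilibrium. To our knowledge, this is the first computational separation between proper and improper omniprediction for single-index models. We proceed as follows.

- We recall the setting (§2) and introduce the **index regret**, which measures the quality of a weight vector independently of the link. We control it on two small distributions (§3).
- We combine these distributions to prove **PPAD-hardness**, both for explicit datasets and for learning from samples (§4).
- We prove **membership in PPAD**, and give a proper learner whose running time is **linear in the dimension** at every fixed accuracy (§5).

## 2 Background

**Matching losses.** Let $\sigma\colon\mathbb R\to\mathbb R$ be continuous and nondecreasing. Its matching loss is

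$$\ell_\sigma(t,y):=\int_0^t(\sigma(\tau)-y)\,d\tau .$$

It is convex in $t$ and affine in $y$. For $y$ in the range of $\sigma$, we also use

$$L_\sigma(t,y):=\ell_\sigma(t,y)-\min_\tau\ell_\sigma(\tau,y).$$

This is a Fenchel-Young loss [6]. It is non-negative, and it vanishes if and only if $\sigma(t)=y$.

**Omniprediction.** We follow the normalization of [12]. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $P$ be a distribution on $\mathbb B\times\{0,1\}$. Let $\Sigma$ be the set of nondecreasing $1$-Lipschitz links $\sigma\colon\mathbb R\to[0,1]$. For each $\sigma\in\Sigma$, fix a nondecreasing decoder $k_\sigma\colon[0,1]\to[-1,1]$, such as a clipped inverse of $\sigma$. Decoders may depend on $\varepsilon$ but not on $P$.

A predictor $p\colon\mathbb B\to[0,1]$ is an **$\varepsilon$-omnipredictor** if

$$\mathbb E\,\ell_\sigma(k_\sigma(p(x)),y)\le \mathbb E\,\ell_\sigma(\langle u,x\rangle,y)+\varepsilon\qquad\text{for all }\sigma\in\Sigma,\ u\in\mathbb B .$$

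It is **proper** if $p(x)=\rho(\langle w,x\rangle)$ with $w\in\mathbb B$ and $\rho$ nondecreasing.

We consider two forms of the problem. In the **learning problem**, the algorithm receives i.i.d. samples from $P$, to any requested precision. In the **search problem**, $P$ is an explicit list of rational atoms and probabilities, and $1/\varepsilon$ is given in unary.

**Existing constructions.** Table 1 summarizes the closest results. Efficient algorithms are known if the output may be improper or randomized, or if the data follow a single-index model. Improper omnipredictors with near-optimal sample complexity were obtained in [15]. The proper learner of [4, Corollary D.4] is stated in a closely related model with real-valued actions. Our lower bound for the learning problem allows such actions.

*Table 1: Omnipredictors for matching losses.*

| Reference | Output | Data | Computation |
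|---|---|---|---|
| [8] | boosted predictor | arbitrary | $\mathrm{poly}(d,1/\varepsilon)$ |
| [12] | $O(\varepsilon^{-2})$ single-index models, aggregated or sampled | arbitrary | $\mathrm{poly}(d,1/\varepsilon)$ |
| [12] | one single-index model | well specified | $\mathrm{poly}(d,1/\varepsilon)$ |
| [4] | one single-index model | arbitrary | no polynomial bound claimed |
| This paper | one single-index model | arbitrary | PPAD-complete; time $d\,(1/\varepsilon)^{O(1/\varepsilon)}$ |

**PPAD and affine games.** The class PPAD [16] captures the complexity of approximate Brouwer fixed points. We call a search problem PPAD-complete if it is polynomial-time equivalent to the complete problems of this class. Rubinstein [17] proved that, for some constant accuracy, finding an approximate Nash equilibrium of a degree-three polymatrix game with two actions per player is PPAD-complete.

We restate this result in a convenient form. Let player $i$ choose the first action with probability $(1+v_i)/2$. The payoff difference $G_i(v)$ between the two actions is affine in $v$. After scaling by a constant, it is bounded by $1$ on $[-1,1]^n$. The following problem is therefore PPAD-hard for some absolute constant $\varepsilon_0>0$.

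> **Affine game.** Given $G(v)=G^0+\sum_{j=1}^n v_jG^j$, with $G^j\in\mathbb Q^n$ and $\sum_{j=0}^n|G^j_i|\le1$ for all $i$, find $v\in[-1,1]^n$ such that
> $$(z-v_i)\,G_i(v)\le\varepsilon_0\qquad\text{for all } i\in[n],\ z\in[-1,1]. \tag{1}$$

By adding dummy players, we may assume that $n$ exceeds any given constant. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Index regret

**Definition.** The **index regret** of $w\in\mathbb R^d$ is

$$\mathrm{Reg}_P(w):=\sup_{\sigma\in\Sigma,\ u\in\mathbb B}\Big[\inf_k\ \mathbb E\,\ell_\sigma(k(\langle w,x\rangle),y)-\mathbb E\,\ell_\sigma(\langle u,x\rangle,y)\Big],$$

where $k$ ranges over all bounded measurable functions $\mathbb R\to\mathbb R$. The post-processing is thus chosen with knowledge of both $\sigma$ and $P$. Multiplying $w$ by a nonzero scalar does not change $\mathrm{Reg}_P(w)$.

We write $\mathrm{Reg}^\uparrow_P(w)$ when $k$ is restricted to nondecreasing functions with values in $[-1,1]$. If $\rho(\langle w,\cdot\rangle)$ is a proper $\varepsilon$-omnipredictor, then taking $k=k_\sigma\circ\rho$ gives

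$$\mathrm{Reg}_P(w)\le\mathrm{Reg}_P^\uparrow(w)\le\varepsilon. \tag{2}$$

**Calibrated links.** To bound the regret from below, we choose a link under which post-processing brings no benefit. The proofs for this section are in Appendices A.1–A.3.

> **Proposition 1 (Regret under the calibrated link).** Let $T,D,Y$ be bounded random variables. Let $\sigma$ be continuous and nondecreasing, with $\sigma(T)=\mathbb E[Y\mid T]$. If $\sigma$ is $M$-Lipschitz on an interval containing $T$ and $T+D$, then
> $$\inf_k\mathbb E\,\ell_\sigma(k(T),Y)-\mathbb E\,\ell_\sigma(T+D,Y)\ \ge\ \mathbb E[(Y-\sigma(T))D]-\tfrac M2\,\mathbb E[D^2].$$

With $T=\langle w,X\rangle$, the proposition says that a competitor can gain by moving along the **residual field**

$$w\mapsto\mathbb E\big[(Y-\mathbb E[Y\mid\langle w,X\rangle])\,X\big].$$

Versions of this field drive the Isotron [13] and score estimators [3]. If it were always the gradient of a smooth function, local search would find approximate stationary points. We show that it can instead imitate any affine map, using two building blocks. In both, $S$ is uniform on $[-1,1]$ and $\xi$ is an independent uniform sign.

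**The coupling block.** Let $A(s):=1-s^2$, and define

$$Z:=\big(A(S),\ \xi A(S)\big),\qquad Y_0:=S+\xi\,S\,A(S).$$

For $a\in\mathbb R^2$, the score, its regression function and the residual field are

$$T_a:=S+\langle a,Z\rangle,\qquad f_a(t):=\mathbb E[Y_0\mid T_a=t],\qquad F(a):=\mathbb E[(Y_0-f_a(T_a))\,Z].$$

> **Proposition 2 (Properties of the coupling block).** There is a constant $a_0>0$ such that the following hold whenever $\|a\|_1\le a_0$.
>
> 1. **Valid link:** $T_a\in[-1,1]$, and $f_a$ is an increasing $2$-Lipschitz bijection of $[-1,1]$.
> 2. **One-way influence:** with $\alpha:=16/105$ and $\beta:=8/15$,
> $$F(a)=(\alpha a_2,\ -\beta a_2)+O(\|a\|_1^2).$$

The **one-way influence** is the source of hardness. To first order, the second weight exerts a force on the first, while the first exerts no force on the second. No gradient field has this property.

**The wall block.** Proposition 2 is local, so we must keep the learner in a bounded region. For $\gamma\in(0,1/2]$, let $\sigma_\gamma$ be the odd piecewise-linear function on $[-2,2]$ whose graph on $[0,2]$ joins the points

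$$(0,0),\quad(\gamma,1),\quad(2-\gamma,1),\quad(2,2).$$

The wall block has features $(\xi,S)$ and label $\xi$.

> **Proposition 3 (Properties of the wall block).** Let $\sigma$ be any continuous nondecreasing extension of $\sigma_\gamma$ to $\mathbb R$.
>
> 1. **Zero loss inside:** if $|v|\le1-\gamma$, then $L_\sigma(\xi+vS,\ \xi)=0$.
> 2. **Positive loss outside:** if $|w_1|\ge(1+\gamma)|w_0|$, then for every bounded measurable $k$,
> $$\mathbb E\,L_\sigma\big(k(w_0\xi+w_1S),\ \xi\big)\ge\gamma^2/4 .$$

Outside the wall, the scores of the two classes overlap, and no post-processing can separate them.

## 4 Hardness of proper omniprediction

**Construction.** Consider an affine game $G$ with $n$ players. We work in dimension $d:=n+1$, with basis $e_0,\dots,e_n$. We view each $G^j$ as a vector of $\mathbb R^d$ whose coordinate $0$ vanishes. Set

$$h:=\gamma:=n^{-4},\qquad c_j:=\frac{G^j+\beta e_j}{\alpha},\qquad \omega:=\frac{4(n+1)}{\gamma^2},\qquad \mu:=\frac1{n+1+n\omega}.$$

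We draw a pair $(X,Y)$ from a mixture of $2n+1$ blocks. Block $b\in\{0,\dots,2n\}$ has offset $o_b:=4b+2$.

- For $j=0,\dots,n$, the **coupling block** $b=j$ has probability $\mu$, and
$$X=(o_b+S)\,e_0+h\,(Z_1c_j+Z_2e_j),\qquad Y=o_b+Y_0 .$$
- For $i=1,\dots,n$, the **wall block** $b=n+i$ has probability $\omega\mu$, and
$$X=(o_b+\xi)\,e_0+S\,e_i,\qquad Y=o_b+\xi .$$

We have $0\le Y\le8n+4$, and $\|X\|_2\le10n$ for large $n$. We let $P_G$ be the law of

$$x:=\frac X{10n},\qquad y\sim\mathrm{Bernoulli}\Big(\frac Y{10n^6}\Big).$$

We also define a finite distribution $\widehat P_G$ in the same way, except that $S$ is uniform on the midpoints of $d^{30}$ equal cells of $[-1,1]$. We can sample from $P_G$, and write down $\widehat P_G$, in polynomial time.

**Interpretation.** The walls force $w$ to be proportional to $(1,v)$, with $v$ close to the cube $[-1,1]^n$. The offsets place the blocks in separate intervals, so that one monotone link can be adapted to all of them. To first order, the residual field of coupling block $j$ is

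$$h^2v_j(\alpha c_j-\beta e_j)=h^2v_jG^j,\qquad\text{where } v_0:=1 .$$

These fields sum to $h^2G(v)$. A profitable deviation in the game thus yields a linear model that beats every function of $\langle w,x\rangle$.

**Guarantees.** We read a strategy profile $\bar v(w)$ from $w$ by clipping each ratio $w_i/w_0$ to $[-1+\gamma,1-\gamma]$.

> **Theorem 1 (Hardness).** Let $n$ be large enough, and let $\varepsilon:=d^{-29}$. Each of the following conditions implies that $w_0\ne0$ and that $\bar v(w)$ solves (1).
>
> 1. **Arbitrary post-processing:** $\mathrm{Reg}_{P_G}(w)\le2\varepsilon$.
> 2. **Explicit dataset:** $\mathrm{Reg}^\uparrow_{\widehat P_G}(w)\le\varepsilon$.
>
> Consequently, the search problem is PPAD-hard. Moreover, no learner outputs a proper $\varepsilon$-omnipredictor with probability $2/3$ in time $\mathrm{poly}(d,1/\varepsilon)$ for all $P$, unless every problem in PPAD has a randomized polynomial-time algorithm.

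The proof is in Appendix A.4. Item 1 makes the lower bound for learning independent of conventions. The learned link need not be monotone or Lipschitz, and the decoders may depend on the distribution. The learner may even return $w$ alone. Item 2 shows that the obstacle is not statistical, since the whole distribution is part of the input.

The theorem also bears on the algorithm of [12], which keeps all Isotron iterates. Unless PPAD is tractable, no polynomial-time procedure can select one of these iterates, or merge them into one single-index model, while preserving omniprediction.

## 5 Computing proper omnipredictors

We now show that the problem is no harder than PPAD. The existence of proper omnipredictors is due to [4]. We give a self-contained formulation that yields both a reduction and an algorithm.

**Decoders and certificates.** Let $m:=\lceil6/\varepsilon\rceil$. Let $\mathcal G$ be the set of nondecreasing functions $g\colon[0,1]\to[-1,1]$ that are affine on each interval $[j/m,(j+1)/m]$. We identify $g$ with its $m+1$ node values, so that $\mathcal G$ is a simplex with $m+2$ vertices.

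For $\sigma\in\Sigma$, we use the decoder $k_\sigma\in\mathcal G$ whose value at $j/m$ is the smallest minimizer of $\ell_\sigma(\cdot,j/m)$ on $[-1,1]$. These values are nondecreasing in $j$. We define

$$\mathrm{Gap}(p):=\max_{u\in\mathbb B,\ g\in\mathcal G}\ \mathbb E\big[(y-p(x))\,(\langle u,x\rangle-g(p(x)))\big].$$

This is a finite-dimensional version of the omnigap of [12], which builds on loss outcome indistinguishability [8].

**Regularized predictors.** As in [1], we treat the weights and the inverse link as joint parameters. For $z=(w,g)\in\mathcal K:=\mathbb B\times\mathcal G$, let

$$p_z(x):=\operatorname*{argmax}_{p\in[0,1]}\ \ p\,\langle w,x\rangle-\int_0^pg(q)\,dq-\frac{p^2}{2m}. \tag{3}$$

In the terminology of [5], this is the regularized argmax of an energy that is linear in $z$ and concave in $p$. As in [5, Proposition 1], the strongly convex regularizer makes the argmax Lipschitz in the parameters. We define $H(z)\in\mathbb R^{d+m+1}$ as the vector representing the linear form

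$$\langle H(z),(u,\tilde g)\rangle:=\mathbb E\big[(y-p_z(x))\,(\langle u,x\rangle-\tilde g(p_z(x)))\big].$$

> **Proposition 4 (Properties of regularized predictors).**
>
> 1. **Certificate:** every predictor $p$ is a $(\mathrm{Gap}(p)+2/m)$-omnipredictor.
> 2. **Properness:** $p_z(x)$ is a nondecreasing, piecewise-linear, $m$-Lipschitz function of $\langle w,x\rangle$.
> 3. **Stability:** with $p=p_{(w,g)}(x)$ and $p'=p_{(w',g')}(x)$,
> $$(p-p')^2/m\le(p-p')\langle w-w',x\rangle+|p-p'|\,\|g-g'\|_\infty .$$
> Moreover, $\|H\|_2\le2$ and $H$ is $O(m^2)$-Lipschitz on $\mathcal K$.
> 4. **Equilibrium:** $\mathrm{Gap}(p_z)\le1/m+\max_{z'\in\mathcal K}\langle H(z),z'-z\rangle$.

The proof is in Appendix A.5. The **equilibrium** property reduces proper omniprediction to a variational inequality on $\mathcal K$. For fixed $g$, the part of this inequality that concerns $w$ is a convex problem. It therefore suffices to search over the $m+1$ coordinates of $g$.

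> **Theorem 2 (Upper bounds).** Consider the decoders defined above, and let $\varepsilon,\delta\in(0,1/2]$.
>
> 1. **Completeness:** the search problem is PPAD-complete.
> 2. **Fixed accuracy:** there is a learner that outputs a proper $\varepsilon$-omnipredictor with probability $1-\delta$. It uses $\mathrm{poly}(1/\varepsilon)\log(1/\delta)$ samples and $d\,(1/\varepsilon)^{O(1/\varepsilon)}\log(1/\delta)$ arithmetic operations.

The proof is in Appendix A.6. The reduction in item 1 returns a rational $z$ with $\mathrm{Gap}(p_z)\le2/m$, a condition that can be checked in polynomial time. Finding such a $z$ is thus PPAD-complete also in the strict sense of total search problems with verifiable solutions.

The form of the running time in item 2 is likely necessary. Suppose that some problem in PPAD requires randomized time $2^{s^{\Omega(1)}}$ on inputs of size $s$, a variant of the hypothesis of [2]. Our reduction has $d$ and $1/\varepsilon$ polynomial in $s$, so no proper learner can then run in time $\mathrm{poly}(d)\,2^{(1/\varepsilon)^{o(1)}}$.

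**Relation with equilibrium computation.** PPAD-hardness has appeared before in forecasting, for online calibration with many outcomes [11]. Here the outcome is binary and the data are fixed in advance. Our results resemble the gap between correlated and Nash equilibria. Regret minimization efficiently produces a good mixture of solutions, both in games [10] and in omniprediction [12], whereas a single solution requires a fixed point.

## 6 Conclusion

We proved that proper omniprediction for single-index models is PPAD-complete, and that it takes time linear in the dimension at every fixed accuracy. The lower bound rests on a small distribution whose residual field has a non-symmetric Jacobian. It concerns one index, polynomially small accuracy, and links that may have flat pieces. We leave open whether two indices can be found in polynomial time, and whether the problem remains hard for bi-Lipschitz links with a constant slope ratio.

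## References

[1] S. Acharyya and J. Ghosh. Parameter estimation of generalized linear models without assuming their link function. In *AISTATS*, 2015.

[2] Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? In *ITCS*, 2016.

[3] F. Balabdaoui, P. Groeneboom, and K. Hendrickx. Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics*, 46(2):517–544, 2019.

[4] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.

[5] M. Blondel, F. Llinares-López, R. Dadashi, L. Hussenot, and M. Geist. Learning energy networks with generalized Fenchel-Young losses. In *NeurIPS*, 2022.

[6] M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel-Young losses. *JMLR*, 21(35):1–69, 2020.

[7] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597, 2010.

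[8] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *ITCS*, 2023.

[9] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

[10] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

[11] E. Hazan and S. Kakade. (Weak) calibration is computationally hard. In *COLT*, 2012.

[12] L. Hu, K. Tian, and C. Yang. Omnipredicting single-index models with multi-index models. In *STOC*, 2025. arXiv:2411.13083.

[13] A. T. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. In *COLT*, 2009.

[14] S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In *NeurIPS*, 2011.

[15] P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. In *FOCS*, 2025.

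[16] C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48(3):498–532, 1994.

[17] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 47(3):917–959, 2018.

## A Proofs

### A.1 Proof of Proposition 1 (regret under the calibrated link)

The loss is affine in its second argument, so

$$\mathbb E[\ell_\sigma(k(T),Y)\mid T]=\ell_\sigma(k(T),\sigma(T)).$$

The right-hand side is minimized by $k(T)=T$. The infimum over $k$ therefore equals $\mathbb E\,\ell_\sigma(T,Y)$. By the Lipschitz property,

$$\ell_\sigma(T+D,Y)-\ell_\sigma(T,Y)=\int_T^{T+D}(\sigma(\tau)-Y)\,d\tau\le(\sigma(T)-Y)D+\tfrac M2D^2 .$$

Taking expectations gives the claim. ∎

### A.2 Proof of Proposition 2 (coupling block)

**1. Valid link.** Let $\|a\|_1\le1/4$. For each $\xi$, the map

$$s\mapsto s+(a_1+\xi a_2)A(s)$$

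fixes $\pm1$ and has derivative in $[1/2,3/2]$ on $[-1,1]$. It is therefore a bijection of $[-1,1]$. By the implicit function theorem, its inverse $s_\xi=s_\xi(t,a)$ is smooth in $(t,a)$ on a neighborhood of $[-1,1]\times\{\|a\|_1\le1/4\}$.

Given $\xi$, the density of $T_a$ is $\partial_ts_\xi/2$. Hence

$$f_a(t)=\frac{\sum_{\xi=\pm1}\partial_ts_\xi\cdot\big(s_\xi+\xi s_\xi A(s_\xi)\big)}{\sum_{\xi=\pm1}\partial_ts_\xi}.$$

This function is smooth in $(t,a)$, and it satisfies $f_0(t)=t$ and $f_a(\pm1)=\pm1$. By compactness, uniformly in $t\in[-1,1]$,

$$f_a(t)=t+O(\|a\|_1),\qquad f_a'(t)=1+O(\|a\|_1). \tag{4}$$

For $a_0$ small enough, $f_a'$ takes values in $[1/2,2]$, which proves item 1.

**2. One-way influence.** By (4), the residual satisfies

$$R:=Y_0-f_a(T_a)=\xi SA(S)+O(\|a\|_1).$$

Since $\mathbb E[R\mid T_a]=0$, we have $\mathbb E[R\,A(T_a)]=0$. In addition,

$$A(S)-A(T_a)=T_a^2-S^2=2S(a_1+\xi a_2)A(S)+O(\|a\|_1^2).$$

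Using $\mathbb E\,\xi=0$ and $\xi^2=1$, we obtain

$$F_1(a)=\mathbb E\big[R\,(A(S)-A(T_a))\big]=2a_2\,\mathbb E[S^2A(S)^2]+O(\|a\|_1^2).$$

Here $\mathbb E[S^2A(S)^2]=\frac13-\frac25+\frac17=\frac8{105}$, which gives $\alpha$.

For the second coordinate, $\mathbb E[\xi A(S)Y_0]=\mathbb E[SA(S)^2]=0$. Write $T^\pm:=S+(a_1\pm a_2)A(S)$. By (4),

$$F_2(a)=-\mathbb E\Big[A(S)\,\frac{f_a(T^+)-f_a(T^-)}2\Big]=-a_2\,\mathbb E[A(S)^2]+O(\|a\|_1^2).$$

Here $\mathbb E[A(S)^2]=1-\frac23+\frac15=\frac8{15}$, which gives $\beta$. ∎

### A.3 Proof of Proposition 3 (wall block)

**1. Zero loss inside.** The score $\xi+vS$ has sign $\xi$ and absolute value in $[\gamma,2-\gamma]$. Thus $\sigma(\xi+vS)=\xi$.

**2. Positive loss outside.** Let $T:=w_0\xi+w_1S$. We claim that, with probability at least $\gamma/2$ over $T$, the sign $\xi$ is uniform given $T$.

If $w_0=0$, then $T$ is independent of $\xi$ and the claim holds. Otherwise, the two conditional laws of $T$ are uniform on intervals of length $2|w_1|$ centered at $\pm w_0$. Their intersection has probability

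$$1-\frac{|w_0|}{|w_1|}\ge\frac\gamma{1+\gamma}\ge\frac\gamma2,$$

and $\xi$ is conditionally uniform on it.

The function $t\mapsto\frac12(L_\sigma(t,1)+L_\sigma(t,-1))$ has derivative $\sigma(t)$. It is therefore minimized at $t=0$, where it equals $\int_0^\gamma(1-\tau/\gamma)\,d\tau=\gamma/2$. Since $L_\sigma\ge0$, the expected loss is at least $(\gamma/2)^2$. ∎

### A.4 Proof of Theorem 1 (hardness)

We first bound the regret for the unnormalized pair $(X,Y)$, and then rescale.

**Admissible links.** Let $\phi_0,\dots,\phi_n$ be increasing $2$-Lipschitz bijections of $[-1,1]$. Extend each to $[-2,2]$ by the identity. For $|t|\le2$, define

$$\sigma(o_b+t):=\begin{cases}o_b+\phi_b(t)&\text{if }b\le n,\\ o_b+\sigma_\gamma(t)&\text{if }b>n.\end{cases}$$

The windows $[o_b-2,o_b+2]$ tile $[0,8n+4]$, and the pieces agree at their endpoints. We extend $\sigma$ by constants outside this interval. The result is nondecreasing and $(1/\gamma)$-Lipschitz, with range $[0,8n+4]$. We call such a link admissible.

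Let $\mathbb E_b$ denote expectation within block $b$. Given $w$, an admissible $\sigma$ and a competitor $u$, set

$$r_b:=\inf_k\mathbb E_b\,L_\sigma(k(\langle w,X\rangle),Y)-\mathbb E_b\,L_\sigma(\langle u,X\rangle,Y).$$

Let $r$ be the same quantity under the mixture. Replacing $L_\sigma$ by $\ell_\sigma$ changes neither quantity. Allowing a separate $k$ in each block can only decrease the infimum, so

$$r\ \ge\ \mu\sum_{j=0}^nr_j+\omega\mu\sum_{i=1}^nr_{n+i}. \tag{5}$$

Our competitors have the form $u=(1,v')$ with $\|v'\|_\infty\le1-\gamma$. By Proposition 3, they have zero loss on every wall, so $r_{n+i}\ge0$ for all $i$.

**Case 1: $w$ is outside a wall.** Suppose that $|w_i|\ge(1+\gamma)|w_0|$ for some $i\in[n]$. This includes the case $w_0=0$. Take $u=e_0$, and let every $\phi_j$ be the identity.

Proposition 3 gives $r_{n+i}\ge\gamma^2/4$. On each coupling window, $\sigma$ is the identity, so the competitor's loss is $(S-Y_0)^2/2\le1/2$. Hence $r_j\ge-1/2$ for $j\le n$. By (5),

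$$r\ge\mu\Big(\frac{\omega\gamma^2}4-\frac{n+1}2\Big)=\mu\,\frac{n+1}2\ge\mu .$$

**Case 2: $w$ is inside all walls, but $\bar v:=\bar v(w)$ violates (1).** After rescaling, we may assume that $w=(1,v)$ with $\|v\|_\infty<1+\gamma$. Then $\|v-\bar v\|_\infty\le2\gamma$.

There are $i$ and $z\in[-1,1]$ with $(z-\bar v_i)G_i(\bar v)>\varepsilon_0$. Let $z'$ be $z$ clipped to $[-1+\gamma,1-\gamma]$. With $\eta:=n^{-2}$, define

$$u:=(1,\bar v)+\eta\,(z'-\bar v_i)\,e_i,\qquad\Delta:=u-w .$$

This competitor has the required form, and $\|\Delta\|_1\le2\gamma n+2\eta\le3\eta$. The normalization of $G$ gives $\|G(\bar v)\|_\infty\le1$ and $\|G(v)-G(\bar v)\|_\infty\le2\gamma$. Therefore

$$\langle\Delta,G(v)\rangle\ge\eta(\varepsilon_0-\gamma)-2\gamma n-6\eta\gamma\ge\eta\,\big(\varepsilon_0-O(1/n)\big). \tag{6}$$

On coupling block $j$, the two scores are

$$\langle w,X\rangle=o_j+T_{a^j},\qquad\langle u,X\rangle=o_j+T_{a^j}+\langle\delta^j,Z\rangle,$$

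where

$$a^j:=h\,(\langle w,c_j\rangle,\ w_j),\qquad\delta^j:=h\,(\langle\Delta,c_j\rangle,\ \Delta_j).$$

Since $\|c_j\|_\infty\le11$, we have $\|a^j\|_1=O(hn)$ and $\|\delta^j\|_1=O(h\eta)$. For large $n$, it follows that $\|a^j\|_1\le a_0$ and $\|\delta^j\|_1\le1$.

By Proposition 2, we may take $\phi_j:=f_{a^j}$. Within block $j$, this link satisfies $\sigma(\langle w,X\rangle)=\mathbb E_j[Y\mid\langle w,X\rangle]$. Both scores stay in the window of the block, where $\sigma$ is $2$-Lipschitz. Propositions 1 and 2 then give

$$
\begin{aligned}
r_j&\ge\langle\delta^j,F(a^j)\rangle-\|\delta^j\|_1^2\\
&\ge h^2w_j\big(\alpha\langle\Delta,c_j\rangle-\beta\Delta_j\big)-O(h^3\eta n^2)-O(h^2\eta^2)\\
&=h^2w_j\langle\Delta,G^j\rangle-O(h^2\eta/n^2).
\end{aligned}
$$

We sum over $j$, using $\sum_jw_jG^j=G(v)$. By (5) and (6), for large $n$,

$$r\ge\mu h^2\eta\,\big(\varepsilon_0-O(1/n)\big)\ge\mu h^2\eta\,\varepsilon_0/2 .$$

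**Rescaling.** Suppose that $w_0=0$ or that $\bar v(w)$ violates (1). Then one of the two cases applies. Since $\mu=\Omega(n^{-10})$ and $h^2\eta=n^{-10}$, we obtain an admissible $\sigma$ and a competitor $u$ with $r=\Omega(n^{-20})$. Define

$$\tilde u:=\frac un,\qquad\tilde\sigma(\tau):=\frac{\sigma(10n^2\tau)}{10n^6}.$$

We have $\tilde u\in\mathbb B$ because $\|u\|_2\le\sqrt{n+1}$. We have $\tilde\sigma\in\Sigma$ because $\sigma$ is $n^4$-Lipschitz with range $[0,8n+4]$. Moreover, $\langle\tilde u,x\rangle=\langle u,X\rangle/(10n^2)$ and

$$\ell_{\tilde\sigma}\Big(\frac t{10n^2},\frac Y{10n^6}\Big)=\frac{\ell_\sigma(t,Y)}{100n^8}.$$

Replacing $Y/(10n^6)$ by the Bernoulli label $y$ does not change expected losses. Hence $\mathrm{Reg}_{P_G}(w)=\Omega(n^{-28})$, which exceeds $2\varepsilon$ for large $n$. This proves item 1.

**Discretization.** Let $k\colon\mathbb R\to[-1,1]$ be nondecreasing, and let $\sigma\in\Sigma$ and $u\in\mathbb B$. Then

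$$\ell_\sigma(k(\langle w,x\rangle),y)-\ell_\sigma(\langle u,x\rangle,y)=\int_{-1}^1(\sigma(\tau)-y)\Big(\mathbf 1[k(\langle w,x\rangle)>\tau]-\mathbf 1[\langle u,x\rangle>\tau]\Big)d\tau .$$

Fix $\tau$, the block and $\xi$. Replace $y$ by its conditional mean, which has total variation $O(1)$ as a function of $S$. Each indicator tests whether a polynomial of degree at most two in $S$ lies in a half-line, so it changes value at most twice. The integrand thus has total variation $O(1)$ in $S$.

The midpoint rule with $N$ cells approximates the mean of such a function within $O(1/N)$. This bound is uniform in $w,k,\sigma,u$ and $\tau$. With $N=d^{30}$ and $n$ large,

$$\mathrm{Reg}_{P_G}(w)\le\mathrm{Reg}^\uparrow_{P_G}(w)\le\mathrm{Reg}^\uparrow_{\widehat P_G}(w)+\varepsilon .$$

Item 2 now follows from item 1.

**Consequences.** By (2), the weight vector of any proper $\varepsilon$-omnipredictor for $\widehat P_G$ satisfies item 2, and $\bar v(w)$ is computable in polynomial time. The search problem is therefore PPAD-hard.

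A polynomial-time learner can be run on simulated samples from $P_G$ or $\widehat P_G$. Its output solves the affine game with probability at least $2/3$, and (1) can be checked in polynomial time. ∎

### A.5 Proof of Proposition 4 (regularized predictors)

**1. Certificate.** We use the identity $\ell_\sigma(t,p)=\ell_\sigma(t,q)+t(q-p)$. Let $t\in[-1,1]$, and let $q$ be either endpoint of a grid cell containing $p$. Since $k_\sigma(q)$ minimizes $\ell_\sigma(\cdot,q)$ on $[-1,1]$,

$$\ell_\sigma(k_\sigma(q),p)-\ell_\sigma(t,p)\le(k_\sigma(q)-t)(q-p)\le2/m .$$

By convexity, the same bound holds with $k_\sigma(p)$ in place of $k_\sigma(q)$. Applying the identity again gives

$$\ell_\sigma(k_\sigma(p),y)-\ell_\sigma(t,y)\le2/m+(y-p)(t-k_\sigma(p)).$$

We set $p=p(x)$ and $t=\langle u,x\rangle$, take expectations, and use $k_\sigma\in\mathcal G$.

**2. Properness.** The map $p\mapsto g(p)+p/m$ is piecewise linear, with slope at least $1/m$. The maximizer in (3) is its inverse evaluated at $\langle w,x\rangle$, extended by the values $0$ and $1$ outside its range.

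**3. Stability.** The optimality condition for $p=p_z(x)$ is

$$(q-p)\big(\langle w,x\rangle-g(p)-p/m\big)\le0\qquad\text{for all }q\in[0,1]. \tag{7}$$

We add this condition with $q=p'$ to the corresponding condition for $p'$ with $q=p$. This gives

$$(p-p')^2/m\le(p-p')\langle w-w',x\rangle-(p-p')\big(g(p)-g'(p')\big).$$

The stated inequality follows because $(p-p')(g(p)-g(p'))\ge0$. In particular,

$$|p-p'|\le m\big(\|w-w'\|_2+\|g-g'\|_\infty\big).$$

Let $\psi(p)\in\mathbb R^{m+1}$ be the vector of interpolation weights, so that $g(p)=\langle g,\psi(p)\rangle$. It has unit $\ell_1$ norm and is $2m$-Lipschitz in that norm. The bounds on $H$ follow from the expression

$$H(z)=\mathbb E\big[(y-p_z(x))\,(x,\ -\psi(p_z(x)))\big].$$

**4. Equilibrium.** Taking $q=y$ in (7) gives

$$\langle H(z),z\rangle\le\mathbb E[(y-p_z(x))\,p_z(x)]/m\le1/m .$$

By definition, $\mathrm{Gap}(p_z)=\max_{z'\in\mathcal K}\langle H(z),z'\rangle$, and the claim follows. ∎

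### A.6 Proof of Theorem 2 (upper bounds)

Let $\Pi$ be the Euclidean projection onto $\mathcal K$, and define $\mathcal T(z):=\Pi(z+H(z))$ on $\mathcal K$. The projection inequality reads $\langle z+H(z)-\mathcal T(z),\ z'-\mathcal T(z)\rangle\le0$ for all $z'\in\mathcal K$. Together with $\|H\|_2\le2$, it gives

$$\max_{z'\in\mathcal K}\langle H(z),z'-z\rangle\le(2+\operatorname{diam}\mathcal K)\,\|\mathcal T(z)-z\|_2, \tag{8}$$

where $\operatorname{diam}\mathcal K=O(\sqrt m)$.

**1. Completeness.** Hardness is Theorem 1. For membership, we use the following standard fact [16, 7]. Consider a self-map of a cube that has a known Lipschitz constant and can be evaluated to any precision in polynomial time. Then finding a point that it moves by at most a given tolerance reduces to a problem in PPAD.

We apply this fact to $\mathcal T\circ\Pi$ on $[-1,1]^{d+m+1}$. This map is $O(m^2)$-Lipschitz. It can be evaluated efficiently, since $P$ is explicit and $\Pi$ consists of a projection onto a ball and a clipped isotonic regression.

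If $\mathcal T\circ\Pi$ moves a point by at most $\tau$, then $\mathcal T$ moves the projection of that point by at most $\tau$, because $\Pi$ is nonexpansive. We take $\tau$ to be a small enough multiple of $m^{-2}$, and round this projection to a sufficiently close rational point $z\in\mathcal K$. The right-hand side of (8) is then at most $1/m$. By Proposition 4, $\mathrm{Gap}(p_z)\le2/m$, and $p_z$ is a proper $\varepsilon$-omnipredictor.

**2. Fixed accuracy.** By Brouwer's theorem, $\mathcal T$ has a fixed point $z^\star=(w^\star,g^\star)$. Write $p^\star:=p_{z^\star}$. By (8) and Proposition 4,

$$\mathrm{Gap}(p^\star)\le1/m,\qquad\mathbb E[(y-p^\star)\langle u-w^\star,x\rangle]\le0\quad\text{for all }u\in\mathbb B. \tag{9}$$

*Candidates.* Let $\nu:=1/(32m^5)$. We enumerate the $m^{O(m)}$ functions $g\in\mathcal G$ whose node values are multiples of $\nu$. One of them, denoted $\bar g$, satisfies $\|\bar g-g^\star\|_\infty\le\nu$.

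For each $g$, let $V_g(\langle w,x\rangle)$ be the optimal value in (3), and set

$$J_g(w):=\mathbb E\big[V_g(\langle w,x\rangle)-y\langle w,x\rangle\big].$$

By the envelope theorem, $\nabla J_g(w)=\mathbb E[(p_{(w,g)}(x)-y)\,x]$. The function $J_g$ is convex and $m$-smooth, and its stochastic gradients have norm at most $1$.

We minimize each $J_g$ over $\mathbb B$ by averaged projected stochastic gradient descent, using one common sample of size $\mathrm{poly}(m)\log(1/\delta)$. With probability $1-\delta/2$, the output $w$ for $\bar g$ is suboptimal by at most $\nu^2/(8m)$. In that event, $p:=p_{(w,\bar g)}$ satisfies

$$\mathbb E[(y-p)\langle u-w,x\rangle]\le\nu\qquad\text{for all }u\in\mathbb B. \tag{10}$$

Indeed, if (10) failed for some $u$, moving a fraction $\nu/(4m)$ of the way from $w$ to $u$ would decrease $J_{\bar g}$ by more than $\nu^2/(8m)$.

*One candidate is good.* We add (9) with $u=w$ to (10) with $u=w^\star$, and obtain

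$$\mathbb E[(p-p^\star)\langle w-w^\star,x\rangle]\le\nu .$$

The stability property then gives $\mathbb E[(p-p^\star)^2]\le2m\nu$, so $\mathbb E|p-p^\star|\le1/(4m^2)$. Every function in $\mathcal G$ is $2m$-Lipschitz, and therefore

$$\mathrm{Gap}(p)\le\mathrm{Gap}(p^\star)+(2+2m)\,\mathbb E|p-p^\star|\le2/m .$$

*Selection.* For any predictor $p$,

$$\mathrm{Gap}(p)=\|\mathbb E[(y-p)x]\|_2+\max_g\mathbb E[(p-y)\,g(p)],$$

where $g$ ranges over the $m+2$ vertices of $\mathcal G$. We draw $O(m^2(m\log m+\log(1/\delta)))$ fresh samples. By Hoeffding's inequality, its Hilbert-space version and a union bound, they estimate the gaps of all candidates within $1/m$, with probability $1-\delta/2$.

We return the candidate with the smallest estimate. Its gap is at most $4/m$, so it is a proper $(6/m)$-omnipredictor, and $6/m\le\varepsilon$. Each candidate costs $d\,\mathrm{poly}(m)\log(1/\delta)$ operations, which gives the stated running time. ∎
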